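\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\torus}{\mathbb{T}}
\newcommand{\Hone}{\mathbb{H}^1}
\newcommand{\Ltwo}{\mathbb{L}^2}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sob}[1]{\|#1\|_{\Hone}}
\newcommand{\en}[1]{\|#1\|_{\cL}}
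\newcommand{\opn}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fs}{f^\star}
\newcommand{\fh}{\widehat f}
\newcommand{\fb}{\bar f}
\newcommand{\pt}{\widetilde\phi}
\newcommand{\meff}{m_{\mathrm{eff}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\assume}[2]{\par\medskip\noindent\fbox{\parbox{0.97\linewidth}{\textbf{(#1)}\quad #2}}\par\medskip}

\begin{document}

\begin{center}
{\bf\LARGE Continuous-time policy evaluation at the cover time:\\[3pt] sharp guarantees via Sobolev multipliers}

\vspace{.15in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider least-squares temporal-difference (LSTD) estimation of the value function of an elliptic diffusion from one discretely observed trajectory of length $T$. Mou (2025) bounded its Sobolev error when $T$ exceeds the number $m$ of basis functions. That bound assumes hypercontractivity, and it has remainder terms involving higher-order norms and an uncontrolled regularity constant. For the same estimator, we prove an oracle inequality that needs neither this assumption nor these terms. The required length is governed by the norm of the feature map as a Sobolev multiplier, which can be far smaller than $m$. For reversible diffusions, the leading constant in the energy norm can be taken arbitrarily close to one.

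On the torus of dimension $d\ge3$, the required length drops from at least $m^{1+2/d}$ to $m^{1-2/d}\log m$, and the admissible stepsize grows from $m^{-4/d}$ to $m^{-2/d}$. We show that neither condition can be relaxed in general, and that the resulting rate is minimax optimal.
\end{abstract}

\section{Introduction}
Many reinforcement learning (RL) problems evolve in continuous time but are recorded on a grid. A finer grid gives more observations, but it also lengthens the effective horizon and makes the observations more dependent. The amount of information is therefore better measured by the duration of the experiment, and one would like to know how large a function class a given duration can support.

We study this question for the diffusion
\begin{equation}\label{eq:sde}
dX_t=b(X_t)\,dt+\Lambda(X_t)^{1/2}dB_t ,
\end{equation}
with generator $\cA f=b\cdot\nabla f+\frac12\Tr(\Lambda\nabla^2f)$ and semigroup $(\cP_t)$. Given a reward function $r$ and a discount rate $\beta>0$, the target is the value function
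\[
\fs=\int_0^\infty e^{-\beta t}\,\cP_tr\,dt,\qquad\text{which solves}\qquad(\beta-\cA)\fs=r .
\]
States and noisy rewards are recorded every $\eta$ units of time up to time $T$. The LSTD method~\cite{BB96} solves an empirical Bellman equation in the span of $m$ basis functions.

Building on the population analysis of Mou and Zhu~\cite{MZ24}, Mou~\cite{Mou25} proved a non-asymptotic bound on the first-order Sobolev error of LSTD that stays finite as $\eta\to0$. Its main variance term can grow sublinearly in $m$. The theorem, recalled in Section~\ref{sec:existing}, leaves two questions.
\begin{enumerate}
\item It requires $T\gtrsim m$ even in the most favorable case, although the variance term can be small much earlier. How long must the trajectory be, and how finely must it be sampled?
\item It contains further terms that depend on higher-order norms of the approximation error and on a regularity constant of the transition density, whose growth is left open in~\cite{Mou25}. Are these terms needed, and is the resulting rate optimal?
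\end{enumerate}
We answer both without changing the estimator.
\begin{itemize}
\item Theorem~\ref{thm:main} bounds the error by the sum of the best approximation error, a martingale variance and a quadrature error. It holds under weaker assumptions than those of~\cite{Mou25}, and in particular without hypercontractivity. For reversible diffusions, Theorem~\ref{thm:rev} gives the leading constant $1+\epsilon$ in the energy norm.
\item For Fourier and spline bases on the torus, the required length is of order $\log m$, $\log^2m$ and $m^{1-2/d}\log m$ for $d=1$, $d=2$ and $d\ge3$, respectively. For $d\ge2$ this is the time the path needs to visit every cell of a grid with $m$ cells. Theorem~\ref{thm:lower} shows that this length and our dependence on the stepsize are sharp, and gives a matching minimax lower bound for $d\ge3$.
\end{itemize}

Section~\ref{sec:preliminaries} defines the estimator, and Section~\ref{sec:main} states the results. The main proofs are in Section~\ref{sec:proofs}, followed by a discussion in Section~\ref{sec:discussion}. The appendices treat the auxiliary results and the examples.

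\paragraph{Notations:} We write $|\cdot|$ for Euclidean and Frobenius norms and $\opn{\cdot}$ for the operator norm. For the stationary law $\xi$, the norm and inner product of $\Ltwo=\Ltwo(\xi)$ are $\|\cdot\|$ and $\ip{\cdot}{\cdot}$, and $\sob f^2=\|f\|^2+\|\nabla f\|^2$. The same notation is used for vector- and matrix-valued functions. A function is \emph{centered} if its $\xi$-mean is zero. Unless stated otherwise, the positive constants $c,C$ depend only on the parameters $(\beta,\lambda_{\min},\lambda_{\max},V,\nu)$ introduced below, and may change from line to line.

\subsection{Additional related works}

\paragraph{Continuous-time RL:} Jia and Zhou~\cite{JZ22} developed a martingale approach to policy evaluation, and Kobeissi and Bach~\cite{KB23} analyzed TD learning from independent transitions. Since~\cite{Mou25}, Mou~\cite{Mou26} has used ellipticity for off-policy control with convex function classes. That work uses independent trajectories and obtains regression-type rates. Other recent papers study high-order generator regression over a finite horizon~\cite{Z+26} and model-free control from off-policy data~\cite{YZYZ26}. To our knowledge, Theorem~1 of~\cite{Mou25} is still the best guarantee for single-trajectory LSTD in our setting.

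\paragraph{Least squares and TD methods:} With independent data, least squares is stable once the sample size exceeds the maximal leverage times a logarithm~\cite{CDL13}. Our multiplier constant plays the role of that leverage. The idea of controlling only the lower tail of a Gram matrix comes from~\cite{Men15,Oli16}. The relation between the symmetric part of the TD matrix and a Dirichlet form appears in~\cite{Oll18,LO21}. The exponent $d-2$ is familiar from the estimation of invariant densities~\cite{DR07}.

\paragraph{Concentration for Markov processes:} Our variance bound follows the duality method of Kipnis and Varadhan~\cite{KV86}. Scalar deviation bounds in terms of Dirichlet forms are due to Wu~\cite{Wu00}; see also~\cite{GGW14}. Garg, Lee, Song and Srivastava~\cite{GLSS18} obtained matrix bounds for Markov chains by combining a multivariate Golden--Thompson inequality~\cite{SBT17} with a transfer operator; see~\cite{NSW24} for a Bernstein version. We use their reduction. Our estimate of the transfer operator is different: it uses a Dirichlet-form bound in place of a supremum bound divided by the spectral gap.

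\section{Preliminaries}\label{sec:preliminaries}
The state space is $\R^d$ or $\torus^d=\R^d/\mathbb Z^d$. Throughout, $b$ and $\Lambda$ are $C^1$, and the process~\eqref{eq:sde} is non-explosive and stationary, with a positive $C^1$ density $\xi$. Let $\eta\in(0,1]$, with $T/\eta$ an integer. We observe $(X_{k\eta},R_k)$ for $0\le k\le T/\eta$. Given the path, the rewards are independent, the law of $R_k$ depends only on $X_{k\eta}$, its mean is $r(X_{k\eta})$, and $|R_k|\le1$. For a function $f$ and an integer $k$, we abbreviate $f(X_{k\eta})$ to $f_k$.

\subsection{Time discretization and function approximations}
We use the scheme of order $\nu\ge2$ from~\cite{MZ24,Mou25}. Put
\[
s=\nu-1,\qquad h=s\eta,\qquad\gamma=e^{-\beta h},\qquad P=\cP_h,\qquad N=T/\eta-s .
\]
Let $W_0,\dots,W_s$ be the Lagrange polynomials for the nodes $0,\eta,\dots,s\eta$, and set $\kappa_i=\eta^{-1}\int_0^he^{-\beta t}W_i(t)\,dt$. Let $\psi$ be a vector of $m$ linearly independent $C^1$ functions in $\Hone$, with span $\K$. The LSTD estimator is $\fh=\widehat\theta^\top\psi$, where
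\begin{equation}\label{eq:lstd}
\Big\{\sum_{k=0}^{N-1}\psi_k(\psi_k-\gamma\psi_{k+s})^\top\Big\}\widehat\theta=\eta\sum_{k=0}^{N-1}\sum_{i=0}^s\kappa_iR_{k+i}\,\psi_k .
\end{equation}
It does not depend on the choice of basis of $\K$. Define $\cL=(I-\gamma P)/h$ and $r_h=\frac\eta h\sum_i\kappa_i\cP_{i\eta}r$. The population version of $\fh$ is the function $\fb\in\K$ such that
\begin{equation}\label{eq:pop}
\ip{\cL\fb-r_h}{g}=0\qquad\text{for all }g\in\K .
\end{equation}
It exists and is unique because the \emph{energy norm}
\begin{equation}\label{eq:energy}
\en f^2:=\ip{\cL f}{f}=\frac{1-\gamma}h\|f\|^2+\frac\gamma{2h}\E|f(X_h)-f(X_0)|^2
\end{equation}
is positive definite. Let $H_0$, $H_1$ and $H_\cL$ be the symmetric Gram matrices of $\psi$ for the norms $\|\cdot\|$, $\sob\cdot$ and $\en\cdot$. We set
\[
\phi=H_1^{-1/2}\psi,\qquad\meff=\Tr(H_1^{-1}H_0)=\|\phi\|^2,\qquad\Delta^*=\fs-\Pi\fs ,
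\]
where $\Pi$ is the $\Hone$-orthogonal projection onto $\K$.

\subsection{The existing guarantee}\label{sec:existing}
In addition to the conditions (UE) and (PI) of Section~\ref{sec:assumptions}, Theorem~1 of~\cite{Mou25} assumes the following.
\begin{description}
\item[(Lip)] $b$ and $\Lambda$ have bounded derivatives of orders $0,\dots,2\nu$, and $r$ of orders $0,\dots,2\nu+2$.
\item[(SL)] $|\nabla\log\xi|\le L_\xi$.
\item[(Reg)] $\|\nabla f\|\lesssim m^\omega\|f\|$ and $\|\nabla^2f\|\lesssim m^\omega\|\nabla f\|$ on $\K$.
\item[(Bou)] $\sup_x|\phi(x)|\cdot\sup_y\{|\phi(y)|+|\nabla\phi(y)|+|\cA\phi(y)|\}\le D_m^2$.
\item[(Hyper)] $\|f\|_{\mathbb W^{j,q}(\xi)}\le\tau\|f\|_{\mathbb W^{j,2}(\xi)}$ on $\K$ for $j=0,1,2$, with a suitable $q\ge8$.
\end{description}
Fix $p>1$ and $T_0\ge3$, and write $\varrho=\rho_*^{-1}e^{-\lambda_{\min}\rho_*T_0/4}$. The theorem requires
\begin{equation}\label{eq:old-cond}
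\eta\lesssim m^{-4\omega},\qquad T\gtrsim\tau^4m\log\tfrac m\delta\,\big\{C_{\rm reg}(T_0)\log^2\tfrac1\eta+\varrho\,m^{2\omega}\big\}+\tfrac{D_m^2}{\rho_*}\log^{3/2}\tfrac m{\delta\eta},
\end{equation}
where $C_{\rm reg}(T_0)$ depends on the regularity of the transition density up to time $T_0$. It gives an event $\cE$ of probability at least $1-\delta$ such that\footnote{The statement in~\cite{Mou25} has $\|\nabla\fs\|^2$ in place of $\sob\fs^2$. We quote the version obtained at the end of its proof.}
\begin{align}
\E\big[\sob{\fh-\fs}^2\one_\cE\big]&\lesssim\sob{\Delta^*}^2+\eta^{2\nu}+\frac{\tau^4\meff}T\big(\eta+\sob\fs^2\big)\label{eq:old}\\
&\quad+\frac{\tau^2m}T\Big\{C_{\rm reg}(T_0)\log^2\tfrac1\eta\,\|\Delta^*\|_{\mathbb W^{1,2p}}^2+\varrho\|\Delta^*\|_{\mathbb W^{1,2p}}\|\Delta^*\|_{\mathbb W^{2,2p}}+\eta\|\Delta^*\|^2_{\mathbb W^{2,2p}}\Big\}.\nonumber
\end{align}

\section{Main results}\label{sec:main}

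\subsection{Assumptions}\label{sec:assumptions}
We keep uniform ellipticity and the Poincar\'e inequality.
\assume{UE}{$\lambda_{\min}I\preceq\Lambda(x)\preceq\lambda_{\max}I$ for all $x$, with $\lambda_{\min}>0$.}
\assume{PI}{$\rho_*\|f\|^2\le\|\nabla f\|^2$ for all centered $f\in\Hone$, with $\rho_*>0$.}
\noindent The only other condition on the dynamics bounds the irreversible part of the drift.
\assume{Irr}{The vector field $v=b-\frac12\nabla\cdot\Lambda-\frac12\Lambda\nabla\log\xi$ satisfies $\sup_x|v(x)|\le V$.}
\noindent This follows from (Lip) and (SL). It holds with $V=0$ for reversible diffusions, including those with unbounded drift.

We make two assumptions on $\K$. The first is an inverse inequality, used only to compare the energy and Sobolev norms. Here $D(\cA)$ is the domain of $\cA$ in $\Ltwo$.
\assume{Inv}{$\K\subset D(\cA)$, and $\|\cA f\|\le M\sob f$ for all $f\in\K$.}
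\noindent The second says that $\phi$ is a Sobolev multiplier, in the sense of~\cite{MS09}.
\assume{Mult}{$\sup_x|\phi(x)|^2\le\Gamma$, and $\sob{w^\top\phi}^2\le\Gamma\|\nabla w\|^2$ for all centered $w\in\Hone(\xi;\R^m)$.}
\noindent The best constant $\Gamma$ depends only on $\xi$ and $\K$, and $\meff\le\Gamma$. It can be bounded through the leverage function $\ell(x)=|\phi(x)|^2+\opn{\nabla\phi(x)}^2$. Let $\ell_*=\sup_x\ell(x)$, which is at least $1$, and define for $t\ge1$
\[
g_1(t)=1,\qquad g_2(t)=\log(et),\qquad g_d(t)=t^{1-2/d}\quad(d\ge3).
\]

\begin{proposition}\label{prop:gamma}
Assume \textup{(PI)} and $\ell_*<\infty$.
\begin{enumerate}
\item[(a)] \textup{(Mult)} holds with $\Gamma=2(1+\rho_*^{-1})\ell_*$.
\item[(b)] Let $Q$ be a cube on which $\xi\ge\xi_->0$. Then \textup{(Mult)} holds with
\[
\Gamma=C_Q(1+\rho_*^{-1})\Big\{g_d(\ell_*)+\sup_{x\notin Q}\ell(x)\Big\},
\]
where $C_Q$ depends only on $d$, $\xi_-$ and the side length of $Q$. On the torus we take $Q=[0,1]^d$, and the supremum is absent.
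\end{enumerate}
\end{proposition}
\noindent The proof is in Appendix~\ref{app:gamma}. Standard bases have $\ell_*\lesssim m$, so on the torus $\Gamma$ is sublinear in $m$.

\subsection{Main statistical guarantees}
Define the stepsize factor, the threshold length and the quadrature error by
\[
\chi=1+\eta M^2,\qquad T_*=\chi\Gamma+1+\rho_*^{-1},\qquad e_\eta=\min_{0\le j\le\nu}\eta^j\|\cA^jr\| ,
\]
where $\|\cA^jr\|=\infty$ if $r\notin D(\cA^j)$. The martingale variance is
\begin{equation}\label{eq:sigma}
\sigma^2=\frac1h\int_0^h\E\big[|\phi(X_0)|^2|\nabla\fs(X_t)|^2\big]dt\;\le\;\min\big\{\meff\|\nabla\fs\|_\infty^2,\;\Gamma\|\nabla\fs\|^2\big\}.
\end{equation}

\begin{theorem}\label{thm:main}
Assume \textup{(UE), (PI), (Irr), (Inv)} and \textup{(Mult)}. Let $\delta\in(0,1)$ and $T\ge CT_*\log(2m/\delta)$. There is an event $\cE$ with $\Prob(\cE)\ge1-\delta$ on which~\eqref{eq:lstd} has a unique solution, and
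\begin{align}
\E\big[\sob{\fh-\fb}^2\one_\cE\big]&\le\frac{C\chi^2}T\Big\{\Gamma\big(\sob{\Delta^*}^2+e_\eta^2\big)+\sigma^2+\eta\,\meff\Big\},\label{eq:stat}\\
\E\big[\sob{\fh-\fs}^2\one_\cE\big]&\le C\chi\big(\sob{\Delta^*}^2+e_\eta^2\big)+\frac{C\chi^2}T\big(\sigma^2+\eta\,\meff\big).\label{eq:oracle}
\end{align}
\end{theorem}
\noindent The proof is in Section~\ref{sec:proof-main}.

The Markovian part of the statistical error is the term $\Gamma\sob{\Delta^*}^2/T$ in~\eqref{eq:stat}. It replaces the whole second line of~\eqref{eq:old}, and in~\eqref{eq:oracle} it is absorbed by the approximation error. As a result, the mixing time enters~\eqref{eq:oracle} only through the condition on $T$. The theorem covers every $\eta\le1$, and $\chi\le2$ when $\eta\le M^{-2}$. The constant $C$ has no explicit dependence on the dimension or on derivatives of the coefficients.

\subsubsection{Some special cases}
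\paragraph{The setting of~\cite{Mou25}:} The assumptions of Section~\ref{sec:existing} imply ours.

\begin{corollary}\label{cor:compare}
Assume \textup{(UE), (PI), (Lip), (SL), (Reg)} and \textup{(Bou)}. Let $C$ depend also on $d$ and on the constants in \textup{(Lip), (SL)} and \textup{(Reg)}. If $\eta\le m^{-2\omega}$ and $T\ge CD_m^2\rho_*^{-1}\log(2m/\delta)$, then Theorem~\ref{thm:main} applies and gives
\[
\E\big[\sob{\fh-\fs}^2\one_\cE\big]\le C\Big\{\sob{\Delta^*}^2+\eta^{2\nu}+\frac{\meff}T\big(\eta+\|\nabla\fs\|_\infty^2\big)\Big\},\qquad\text{where }\|\nabla\fs\|_\infty\le C .
\]
If \textup{(Hyper)} also holds, then $\|\nabla\fs\|_\infty^2$ may be replaced by $\tau^4\sob\fs^2$.
\end{corollary}
\noindent The proof is in Appendix~\ref{app:compare}. Thus the second line of~\eqref{eq:old} and the first term of the length condition in~\eqref{eq:old-cond} can both be deleted. In particular, no estimate of $C_{\rm reg}(T_0)$ is needed.

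\paragraph{Reversible diffusions:} In the energy norm we can also identify the leading constant. Define
\[
a=\inf_{f\in\K}\en{f-\fs},\qquad\sigma_\cL^2=\frac1h\,\E\Big[\psi(X_0)^\top H_\cL^{-1}\psi(X_0)\cdot\Var\big(\fs(X_h)\mid X_0\big)\Big].
\]

\begin{theorem}\label{thm:rev}
Under the assumptions of Theorem~\ref{thm:main} with $V=0$, let $\epsilon,\delta\in(0,1)$ and $T\ge C\epsilon^{-2}T_*\log(2m/\delta)$. There is an event $\cE$ with $\Prob(\cE)\ge1-\delta$ on which $\fh$ is well defined, and
\[
\E\big[\en{\fh-\fs}^2\one_\cE\big]\le(1+\epsilon)\Big\{a^2+\frac{\sigma_\cL^2}T\Big\}+\frac C\epsilon\Big\{e_\eta^2+\frac{\chi\eta\,\meff}T\Big\}.
\]
\end{theorem}
\noindent This is proved together with Theorem~\ref{thm:main}. For $r\in D(\cA)$, the last bracket vanishes as $\eta\to0$.

\subsection{An illustrative example}
On $\torus^d$, consider the real trigonometric polynomials with frequencies $\|\alpha\|_1\le n$, and the periodic tensor-product cubic splines with mesh $1/n$, where $n\ge4$. Both spaces have dimension $m\asymp n^d$. The density $\xi$ need not be uniform. In this subsection, constants may also depend on $d$, $\|b\|_\infty$, $\min\xi$, $\max\xi$ and the smoothness class of $\fs$.

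\begin{corollary}\label{cor:torus}
Assume \textup{(UE)} and \textup{(Irr)} on $\torus^d$, and let $\K$ be either of these spaces. If $\eta\le n^{-2}$ and $T\ge Cg_d(m)\log(2m/\delta)$, then Theorem~\ref{thm:main} applies and gives
\[
\E\big[\sob{\fh-\fs}^2\one_\cE\big]\le C\Big\{\sob{\Delta^*}^2+\frac{g_d(m)}T+e_\eta^2\Big\}.
\]
\end{corollary}
\noindent The proof is in Appendix~\ref{app:torus}. Suppose that $\fs$ has Sobolev or H\"older smoothness $k>1$. Then $\sob{\Delta^*}\le Cn^{1-k}$ for the trigonometric space. Choose $n\asymp T^{1/(2k-2)}$ if $d\le2$, and $n\asymp T^{1/(2k+d-4)}$ if $d\ge3$. The length condition holds for large $T$, even with $\delta=1/T$. Apart from $e_\eta^2$, the squared error is of order
\begin{equation}\label{eq:rates}
T^{-1}\quad(d=1),\qquad T^{-1}\log T\quad(d=2),\qquad T^{-\frac{2(k-1)}{2k+d-4}}\quad(d\ge3).
\end{equation}

These exponents appear in Corollary~1 of~\cite{Mou25}, which treats uniform $\xi$ under the conditions $T\gtrsim m^{1+2/d}$ and $\eta\lesssim m^{-4/d}$. That length condition allows the above choices of $n$ only for $k>5/2$ when $d=1$, and for $k>3$ when $d\ge2$. Moreover, its constants depend on $\tau$, which grows with $m$ for this basis. Indeed, the Dirichlet kernel has $\Ltwo$-norm $\sqrt m$ and is at least $m/2$ on a cube of side $1/(3n)$, so $\tau\gtrsim m^{3/8}$. The factor $\tau^4m$ in~\eqref{eq:old-cond} is therefore at least of order $m^{5/2}$.

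The next result shows that our length condition, our stepsize factor and the last rate in~\eqref{eq:rates} are sharp. For an integer $k\ge2$, let $\mathcal M_k$ be the class of models on $\torus^d$ with $\Lambda=I$, noiseless reward $r(x)=\cos(2\pi x_1)$, and a smooth divergence-free drift with $\|b\|_{C^{k-2}}\le1$. All these models have uniform $\xi$.

\begin{theorem}\label{thm:lower}
In parts (a) and (b), let $X$ be Brownian motion on $\torus^d$.
\begin{enumerate}
\item[(a)] Let $d\ge2$ and let $\K$ be the spline space. If $T\le c\,g_d(m)\log m$, then the matrix in~\eqref{eq:lstd} is singular with probability tending to one as $m\to\infty$, for any choice of $\eta$ and $\nu$.
\item[(b)] Let $d\ge3$ and $\nu=2$, and let $\K$ be the trigonometric space. Let the rewards be independent uniform signs, so that $\fs=0$ and the right side of~\eqref{eq:oracle} is $C\chi^2\eta\,\meff/T$, with $M\asymp n$. For all $n$, all $\eta\le1$, and any events $\cE_T$ of probability at least $23/24$ on which $\fh$ is well defined,
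\[
\liminf_{T\to\infty}\;T\,\E\big[\sob{\fh-\fs}^2\one_{\cE_T}\big]\ge c\,(1+\eta n^2)^2\,\eta\,\meff .
\]
\item[(c)] Let $d\ge3$. On $\mathcal M_k$, LSTD with the trigonometric space, $n\asymp T^{1/(2k+d-4)}$, $\nu\ge k/2$ and $\eta\le n^{-2}$ attains the rate~\eqref{eq:rates} uniformly. Conversely, for large $T$, every estimator $\widetilde f$ based on the whole path $(X_t)_{t\le T}$ and the rewards satisfies
\[
\sup_{\mathcal M_k}\;\Prob\Big(\sob{\widetilde f-\fs}^2\ge c\,T^{-\frac{2(k-1)}{2k+d-4}}\Big)\ge\frac12 .
\]
\end{enumerate}
\end{theorem}
\noindent The proof is in Appendix~\ref{app:lower}. Parts (a) and (b) concern LSTD, while the lower bound in (c) applies to all estimators.

\subsection{Technical highlight: two uses of the multiplier constant}
The Markovian noise in~\eqref{eq:lstd} is a time average of $\phi\,\cL g$, where $g$ is an approximation error. The analysis in~\cite{Mou25} bounds its covariances one lag at a time, and this produces $C_{\rm reg}$ and the logarithms. We bound the whole variance by duality, which means testing $\phi\,\cL g$ against a vector field $w$. Since $\ip{\phi\,\cL g}{w}=\ip{\cL g}{w^\top\phi}$, only one derivative of $g$ and one of $w^\top\phi$ are needed.

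\begin{lemma}\label{lem:var}
Assume \textup{(UE), (PI), (Irr), (Mult)} and $T\ge2\nu+\rho_*^{-1}$. For $u,g\in\Ltwo$, let $G=(u+\cL g)\phi$. Then
\[
\E\Big|\frac1N\sum_{k=0}^{N-1}G_k-\E_\xi G\Big|^2\le\frac{C\Gamma}T\big(\|u\|^2+\en g^2\big).
\]
\end{lemma}
\noindent The proof is in Section~\ref{sec:proof-var}.

The second use concerns the matrix in~\eqref{eq:lstd}. We do not show that it concentrates. Up to boundary terms, its symmetric part is a sum of positive semidefinite matrices, and a lower bound on that sum suffices. The following inequality provides one, and it does not require reversibility.

\begin{lemma}\label{lem:chernoff}
Let $(Y_k)$ be a stationary Markov chain with kernel $P$, and let $\mu,K>0$. Let $F(y,y')$ be real symmetric $m\times m$ matrices with $0\preceq F\preceq KI$ and $\E F(Y_0,Y_1)\succeq\mu I$. Suppose that every square-integrable $\R^m$-valued function $w$ with $\E w(Y_0)=0$ satisfies
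\begin{equation}\label{eq:form}
\E\big[w(Y_1)^\top\{F(Y_0,Y_1)+\mu I\}w(Y_1)\big]\le K\,\E|w(Y_1)-Pw(Y_0)|^2 .
\end{equation}
Then, for $\epsilon\in(0,1)$ and $n\ge1$,
\[
\Prob\Big(\sum_{k=0}^{n-1}F(Y_k,Y_{k+1})\succeq(1-\epsilon)n\mu I\Big)\ge1-m\exp\Big(-\frac{\epsilon^2n\mu}{24K}\Big).
\]
\end{lemma}
\noindent The proof is in Section~\ref{sec:proof-chernoff}. In our application both sides of~\eqref{eq:form} are of order $h$, so $K$ stays bounded as $\eta\to0$.

\section{Proofs}\label{sec:proofs}
We measure the regularity of a function by its one-step conditional variance
\[
\cV(f)=h^{-1}\E|f(X_h)-Pf(X_0)|^2=h^{-1}\big(\|f\|^2-\|Pf\|^2\big).
\]
The following facts are proved in Appendix~\ref{app:geometry}. They extend to vector-valued functions by summing over coordinates.

\begin{lemma}\label{lem:geom}
Assume \textup{(UE), (PI)} and \textup{(Irr)}, and let $f,g\in\Ltwo$.
\begin{enumerate}
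\item[(a)] $\|\nabla Pf\|^2+h^{-1}\|f-Pf\|^2\le C\cV(f)$. If $f\in\Hone$, then $\cV(f)\le C\|\nabla f\|^2$.
\item[(b)] $\cV(f)\le h^{-1}\E|f(X_h)-f(X_0)|^2\le C\cV(f)$. Consequently, $\en f^2\asymp\|f\|^2+\cV(f)$ and $\en f\le C\min\{\sob f,h^{-1/2}\|f\|\}$.
\item[(c)] $|\ip{\cL f}g|\le C\en f\en g$.
\item[(d)] If $f$ is centered, then $\|Pf\|^2\le e^{-\lambda_{\min}\rho_*h}\|f\|^2$ and $\|f\|^2\le C(1+\rho_*^{-1})\cV(f)$.
\item[(e)] Under \textup{(Inv)}, $\sob f^2\le C\chi\en f^2$ for $f\in\K$.
\item[(f)] $\|r_h-\cL\fs\|\le Ce_\eta$ and $h^{-1}\E\big[|\phi(X_0)|^2\Var(\fs(X_h)\mid X_0)\big]\le C(\sigma^2+\eta\,\meff)$.
\end{enumerate}
\end{lemma}

Let $\cF_k$ be generated by $(X_t)_{t\le k\eta}$ and $(R_j)_{j<k}$. Suppose that $\zeta_k$ is $\cF_{k+p}$-measurable and $\E[\zeta_k\mid\cF_k]=0$. Terms whose indices agree modulo $p$ are then orthogonal, so
\begin{equation}\label{eq:mg}
\E\Big|\sum_k\zeta_k\Big|^2\le p\sum_k\E|\zeta_k|^2 .
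\end{equation}

\subsection{Proof of Lemma~\ref{lem:var}}\label{sec:proof-var}
We first transfer (Mult) to discrete time. We claim that every centered $w\in\Ltwo(\xi;\R^m)$ satisfies
\begin{equation}\label{eq:mult-h}
\en{w^\top\phi}^2+h^{-1}\E\big|w(X_h)^\top\{\phi(X_h)-\phi(X_0)\}\big|^2\le C\Gamma\,\cV(w).
\end{equation}
Write $w=Pw+(w-Pw)$, where $Pw$ is centered. By Lemma~\ref{lem:geom}(a,b) and (Mult),
\[
\en{w^\top\phi}^2\le C\sob{(Pw)^\top\phi}^2+Ch^{-1}\|(w-Pw)^\top\phi\|^2\le C\Gamma\big\{\|\nabla Pw\|^2+h^{-1}\|w-Pw\|^2\big\}\le C\Gamma\cV(w).
\]
For the second term of~\eqref{eq:mult-h}, use the identity
\[
w(y)^\top\{\phi(y)-\phi(x)\}=\{(w^\top\phi)(y)-(w^\top\phi)(x)\}-\{w(y)-w(x)\}^\top\phi(x).
\]
At $(x,y)=(X_0,X_h)$, the two terms on the right have second moments at most $Ch\en{w^\top\phi}^2$ and $Ch\Gamma\cV(w)$, by Lemma~\ref{lem:geom}(b). This proves~\eqref{eq:mult-h}.

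Now let $w=h\sum_{j\ge0}P^j(G-\E_\xi G)$, which converges in $\Ltwo$ by Lemma~\ref{lem:geom}(d). This function is centered, and $w-Pw=h(G-\E_\xi G)$. By Lemma~\ref{lem:geom}(b,c) and~\eqref{eq:mult-h},
\[
\tfrac12\cV(w)\le h^{-1}\ip{w-Pw}{w}=\ip{u+\cL g}{w^\top\phi}\le C(\|u\|+\en g)\sqrt{\Gamma\cV(w)} .
\]
Hence $\cV(w)\le C\Gamma(\|u\|^2+\en g^2)$. Finally,
\[
h\sum_{k=0}^{N-1}(G_k-\E_\xi G)=\sum_{k=0}^{N-1}\{w_{k+s}-(Pw)_k\}+\sum_{k=0}^{s-1}(w_k-w_{N+k}).
\]
By~\eqref{eq:mg} and Lemma~\ref{lem:geom}(d), the second moment of the right side is at most $2sNh\cV(w)+8s^2\|w\|^2\le CT\cV(w)$. Dividing by $(Nh)^2\ge T^2/4$ gives the result. \qed

\subsection{Proof of Lemma~\ref{lem:chernoff}}\label{sec:proof-chernoff}
We use the Frobenius-norm case of the multivariate Golden--Thompson inequality.

\begin{proposition}[\cite{SBT17}, Corollary 3.3]\label{prop:gt}
Let $p_0(t)=\frac\pi2(1+\cosh\pi t)^{-1}$. For Hermitian matrices $A_1,\dots,A_n$,
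\[
\log\Tr\exp\Big(\sum_kA_k\Big)\le\int_\R p_0(t)\log\Big|\prod_ke^{(1+it)A_k/2}\Big|^2dt .
\]
\end{proposition}
\noindent The function $p_0$ is a logistic probability density, and $\int t^2p_0(t)\,dt=1/3$.

After dividing $F$ and $\mu$ by $K$, we may assume $K=1$. Fix $\vartheta\in(0,1/4]$ and $t\in\R$. Write $F=F(Y_0,Y_1)$ and $U=e^{-\vartheta(1+it)F/2}$. On the real Hilbert space of square-integrable functions with values in the Hermitian matrices, define
\[
(\cT_tW)(y)=\E\big[U\,W(Y_1)\,U^*\mid Y_0=y\big].
\]
We claim that its operator norm satisfies
\begin{equation}\label{eq:transfer}
\|\cT_t\|\le\exp\big\{-\vartheta\mu\big(1-5\vartheta-\vartheta(1+t^2)/2\big)\big\}.
\end{equation}

Assume this for the moment. Let $F_k=F(Y_k,Y_{k+1})$ and $Z_t=|\prod_{k=0}^{n-1}e^{-\vartheta(1+it)F_k/2}|^2$, with factors in increasing order of $k$. The Markov property gives $\E Z_t=\ip I{\cT_t^nI}\le m\|\cT_t\|^n$. By Jensen's inequality, $\exp\int p_0\log(Z_t/\E Z_t)\,dt\le\int p_0\,Z_t/\E Z_t\,dt$, and the right side has mean one. Proposition~\ref{prop:gt} and~\eqref{eq:transfer} therefore yield
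\[
\E\Tr\exp\Big(-\vartheta\sum_kF_k\Big)\le\exp\int p_0(t)\log\E Z_t\,dt\le m\,e^{-n\mu\vartheta(1-6\vartheta)} .
\]
By Markov's inequality, the probability that $\sum_kF_k$ has an eigenvalue below $(1-\epsilon)n\mu$ is at most $me^{-n\mu\vartheta(\epsilon-6\vartheta)}$. Taking $\vartheta=\epsilon/12$ proves the lemma.

\paragraph{Proof of~\eqref{eq:transfer}:} Write $W$ for $W(Y_1)$, and set $W'=UWU^*$ and $\alpha=\E|F^{1/2}W|^2$. For a random matrix $A$, let $\mathsf v(A)=\E|A-\E[A\mid Y_0]|^2$. Then
\begin{equation}\label{eq:defect}
\|W\|^2-\|\cT_tW\|^2=\E|W|^2-\E|W'|^2+\mathsf v(W').
\end{equation}
We have $e^{-2\vartheta x}\le1-2\vartheta(1-\vartheta)x$ on $[0,1]$. Together with the Cauchy--Schwarz inequality, this gives
\[
|W'|^2=\Tr\big[(e^{-\vartheta F}W)^2\big]\le|e^{-\vartheta F}W|^2\le|W|^2-2\vartheta(1-\vartheta)|F^{1/2}W|^2 .
\]
In particular, \eqref{eq:defect} is nonnegative. Next, $|e^{-z}-1|\le|z|$ when $\operatorname{Re}z\ge0$. Since $U$ is a contraction, $W$ is Hermitian and $F^2\preceq F$, we get
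\[
|W'-W|^2\le4|(U-I)W|^2\le\vartheta^2(1+t^2)|F^{1/2}W|^2 .
\]
Hence $\mathsf v(W')\ge\frac12\mathsf v(W)-\vartheta^2(1+t^2)\alpha$. With $q=1-\vartheta-\vartheta(1+t^2)/2$, it follows that
\[
\|W\|^2-\|\cT_tW\|^2\ge2\vartheta q\,\alpha+\tfrac12\mathsf v(W).
\]
Write $W=\overline W+W^\circ$ with $\overline W=\E W$. Young's inequality and $\E F\succeq\mu I$ give the first bound below. The second is~\eqref{eq:form}, applied to the real and imaginary parts of the columns of $W^\circ$:
\[
\alpha\ge(1-4\vartheta)\mu|\overline W|^2-\frac1{4\vartheta}\E|F^{1/2}W^\circ|^2,\qquad\mathsf v(W)\ge\E|F^{1/2}W^\circ|^2+\mu\|W^\circ\|^2 .
\]
Suppose that $q\ge0$. Since $q\le1$ and $2\vartheta\le1/2$, these bounds imply
\[
\|W\|^2-\|\cT_tW\|^2\ge2\vartheta q(1-4\vartheta)\mu|\overline W|^2+\tfrac\mu2\|W^\circ\|^2\ge2\vartheta(q-4\vartheta)\mu\|W\|^2 .
\]
If $q<0$, the outer inequality still holds, because its left side is nonnegative. Now $1-x\le e^{-x}$ gives~\eqref{eq:transfer}. \qed

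\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:rev}}\label{sec:proof-main}
We start with the population error. For $f^\circ\in\K$ and $g=\fb-f^\circ$, equation~\eqref{eq:pop} gives
\begin{equation}\label{eq:galerkin}
\en g^2=\ip{r_h-\cL\fs}g+\ip{\cL(\fs-f^\circ)}g .
\end{equation}
By Lemma~\ref{lem:geom}(b,c,f), $\en g\le C(e_\eta+\en{\fs-f^\circ})$. We apply this with the best energy-norm approximation of $\fs$, and then with $f^\circ=\Pi\fs$. Using Lemma~\ref{lem:geom}(b,e), we obtain
\begin{equation}\label{eq:cea}
\en{\fb-\fs}\le C(a+e_\eta),\qquad a\le C\sob{\Delta^*},\qquad\sob{\fb-\fs}^2\le C\chi\big(\sob{\Delta^*}^2+e_\eta^2\big).
\end{equation}

From now on we use the basis $\pt=H_\cL^{-1/2}\psi$, for which $\en{u^\top\pt}=|u|$. By Lemma~\ref{lem:geom}(e), $\pt=J\phi$ for a matrix $J$ with $\opn J^2\le C\chi$. Since $w^\top\pt=(J^\top w)^\top\phi$, the map $\pt$ satisfies (Mult) with constant $C\chi\Gamma$. The proofs of Lemma~\ref{lem:var} and~\eqref{eq:mult-h} use no other property of $\phi$, so both apply to $\pt$ with this constant. Define
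\[
\widehat A=\frac1{Nh}\sum_{k=0}^{N-1}\pt_k(\pt_k-\gamma\pt_{k+s})^\top,\qquad Z=\frac1{Nh}\sum_{k=0}^{N-1}\pt_k\Big\{\eta\sum_{i=0}^s\kappa_iR_{k+i}+\gamma\fb_{k+s}-\fb_k\Big\}.
\]
Equation~\eqref{eq:lstd} says that $\fh-\fb=u^\top\pt$ with $\widehat Au=Z$. The next two lemmas control the two sides.

\begin{lemma}\label{lem:coercive}
Let $\epsilon\in(0,1/2]$ and $T\ge C\epsilon^{-2}T_*\log(2m/\delta)$. With probability at least $1-\delta$, we have $u^\top\widehat Au\ge(1-\epsilon)|u|^2$ for all $u\in\R^m$.
\end{lemma}

\begin{lemma}\label{lem:noise}
If $T\ge2\nu+\rho_*^{-1}$, then
\[
\big(\E|Z|^2\big)^{1/2}\le\frac{\sigma_\cL}{\sqrt{N\eta}}+C\sqrt{\frac{\chi\Gamma}T}\,(a+e_\eta)+C\sqrt{\frac{\chi\eta\,\meff}T}.
\]
\end{lemma}
\noindent They are proved in Sections~\ref{sec:proof-coercive} and~\ref{sec:proof-noise}.

Let $\cE$ be the event in Lemma~\ref{lem:coercive}. On $\cE$ the matrix $\widehat A$ is invertible and $(1-\epsilon)|u|^2\le u^\top Z$, so
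\begin{equation}\label{eq:basic}
\en{\fh-\fb}\le|Z|/(1-\epsilon).
\end{equation}

For Theorem~\ref{thm:main}, take $\epsilon=1/2$. Lemma~\ref{lem:geom}(e) gives $\sob{\fh-\fb}^2\le C\chi|Z|^2$ on $\cE$. Since $|\pt|^2\le C\chi|\phi|^2$, Lemma~\ref{lem:geom}(f) gives $\sigma_\cL^2\le C\chi(\sigma^2+\eta\,\meff)$. Lemma~\ref{lem:noise} and~\eqref{eq:cea} now prove~\eqref{eq:stat}. Adding the last bound in~\eqref{eq:cea} and using $\chi\Gamma\le T$ proves~\eqref{eq:oracle}.

For Theorem~\ref{thm:rev}, the operator $\cL$ is self-adjoint because $V=0$. Let $f^\circ$ be the projection of $\fs$ onto $\K$ for the inner product $\ip{\cL\,\cdot}{\cdot}$. Then $\en{\fh-\fs}^2=a^2+\en{\fh-f^\circ}^2$. The last term of~\eqref{eq:galerkin} vanishes, so $\en{\fb-f^\circ}\le Ce_\eta$. For $\epsilon\le1/2$, the condition on $T$ gives $\chi\Gamma\le\epsilon^2T$ and $N\eta\ge(1-\epsilon)T$. By~\eqref{eq:basic} and Lemma~\ref{lem:noise},
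\[
\big(\E[\en{\fh-f^\circ}^2\one_\cE]\big)^{1/2}\le\frac{\sigma_\cL}{(1-\epsilon)^{3/2}\sqrt T}+C\Big\{\epsilon a+e_\eta+\sqrt{\chi\eta\,\meff/T}\Big\}.
\]
We square this using $(x+y)^2\le(1+\epsilon)x^2+(1+\epsilon^{-1})y^2$, and add $a^2$. This gives the claim with $1+C\epsilon$ in place of $1+\epsilon$. Rescaling $\epsilon$ finishes the proof. \qed

\subsubsection{Proof of Lemma~\ref{lem:coercive}}\label{sec:proof-coercive}
Define
\[
F(x,y)=(1-\gamma)\pt(y)\pt(y)^\top+\frac\gamma2\{\pt(y)-\pt(x)\}\{\pt(y)-\pt(x)\}^\top .
\]
For $f=u^\top\pt$ we have the identity
\[
f_k(f_k-\gamma f_{k+s})=(1-\gamma)f_{k+s}^2+\tfrac\gamma2(f_{k+s}-f_k)^2+\big(1-\tfrac\gamma2\big)(f_k^2-f_{k+s}^2).
\]
The last term telescopes, and $f^2\le C\chi\Gamma|u|^2$ everywhere. Therefore
\begin{equation}\label{eq:pathwise}
u^\top\widehat Au\ge\frac1{Nh}\sum_{k=0}^{N-1}u^\top F(X_{k\eta},X_{k\eta+h})u-\frac{C\chi\Gamma}T|u|^2 .
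\end{equation}
We have $0\preceq F\preceq C\chi\Gamma I$, and $\E F(X_0,X_h)=hI$ by~\eqref{eq:energy}. For centered $w$, inequality~\eqref{eq:mult-h}, Lemma~\ref{lem:geom}(b,d) and $1-\gamma\le\beta h$ give
\[
\E\big[w(X_h)^\top\{F(X_0,X_h)+hI\}w(X_h)\big]\le C(\chi\Gamma+1+\rho_*^{-1})\,h\cV(w).
\]
Thus Lemma~\ref{lem:chernoff} applies to each chain $(X_{j\eta+kh})_{k\ge0}$, $0\le j<s$, with $\mu=h$ and $K=CT_*$. These chains split the sum in~\eqref{eq:pathwise} into $s$ groups, each with at least $T/(2h)$ terms. By a union bound,
\[
\sum_{k=0}^{N-1}F(X_{k\eta},X_{k\eta+h})\succeq(1-\epsilon/2)Nh\,I
\]
outside an event of probability at most $sm\exp(-c\epsilon^2T/T_*)\le\delta$. The last term of~\eqref{eq:pathwise} is at most $\epsilon|u|^2/2$ in absolute value, and the lemma follows. \qed

\subsubsection{Proof of Lemma~\ref{lem:noise}}\label{sec:proof-noise}
Put $g=\fs-\fb$. Then $Z=Z^{(1)}+Z^{(2)}-Z^{(3)}+Z^{(4)}$, where
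\begin{align*}
Z^{(1)}&=\frac1N\sum_k\pt_k(r_h-\cL\fb)_k,&Z^{(2)}&=\frac\gamma{Nh}\sum_k\pt_k\{\fs_{k+s}-(P\fs)_k\},\\
Z^{(3)}&=\frac\gamma{Nh}\sum_k\pt_k\{g_{k+s}-(Pg)_k\},&Z^{(4)}&=\frac1{Ns}\sum_k\pt_k\sum_{i=0}^s\kappa_i\{R_{k+i}-(\cP_{i\eta}r)_k\}.
\end{align*}
By~\eqref{eq:pop}, $Z^{(1)}$ has mean zero. Since $r_h-\cL\fb=(r_h-\cL\fs)+\cL g$, Lemma~\ref{lem:var}, Lemma~\ref{lem:geom}(f) and~\eqref{eq:cea} give $\E|Z^{(1)}|^2\le C\chi\Gamma(a+e_\eta)^2/T$.

For the next two terms, \eqref{eq:mg} with $p=s$ gives
\[
\E|Z^{(2)}|^2\le\frac{sNh\,\sigma_\cL^2}{(Nh)^2}=\frac{\sigma_\cL^2}{N\eta},\qquad\E|Z^{(3)}|^2\le\frac{C\chi\Gamma\,\cV(g)}{N\eta}\le\frac{C\chi\Gamma}T(a+e_\eta)^2 .
\]
Finally, $\sum_i|\kappa_i|\le C$ and the rewards are bounded. So~\eqref{eq:mg} with $p=\nu$ gives $\E|Z^{(4)}|^2\le C\|\pt\|^2/N\le C\chi\eta\,\meff/T$. The triangle inequality completes the proof. \qed

\section{Discussion}\label{sec:discussion}
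A single multiplier constant controls both the stability of LSTD and its Markovian fluctuations. This gives an oracle inequality with no higher-order remainder, and on the torus of dimension $d\ge2$ it applies as soon as $T$ is of the order of the cover time. Some questions remain.
\begin{itemize}
\item The leading constant in Theorem~\ref{thm:rev} uses reversibility. Our argument discards the antisymmetric part of $\widehat A$, so it does not identify the exact risk for irreversible diffusions.
\item The minimax lower bound covers $d\ge3$ and integer smoothness. We have not shown that the logarithm in the rate for $d=2$ is necessary.
\item Lemma~\ref{lem:chernoff} is specific to linear spaces. A version for nonlinear classes could extend the control results of~\cite{Mou26} to a single short trajectory.
\end{itemize}

\appendix
\section{Proofs of some auxiliary results}

\subsection{Proof of Lemma~\ref{lem:geom}}\label{app:geometry}
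\paragraph{The generator:} Let $\cD(f,g)=\frac12\int\nabla f^\top\Lambda\nabla g\,d\xi$ on $\Hone$, and write $\cD(f)=\cD(f,f)$. Let $\cS f=\frac1{2\xi}\nabla\cdot(\xi\Lambda\nabla f)$ be the associated self-adjoint operator, with domain $\{f\in\Hone:\cS f\in\Ltwo\}$.

The space $C_c^\infty$ is dense in $\Hone$, and it is a core for $\cS$. To see the latter, let $u$ be orthogonal to $(1-\cS)C_c^\infty$. By elliptic regularity, $u$ is locally in $\Hone$ and $\cS u=u$. Testing with $\zeta^2u$ for a cutoff $\zeta$ gives $\|\zeta u\|^2\le\frac12\lambda_{\max}\|u\nabla\zeta\|^2$, and letting $\zeta\uparrow1$ with $\|\nabla\zeta\|_\infty\to0$ shows that $u=0$.

On $C_c^\infty$ we have $\cA=\cS+v\cdot\nabla$. Stationarity gives $\int v\cdot\nabla f\,d\xi=0$ for such $f$, so $v\cdot\nabla$ is antisymmetric on $\Hone$. By (Irr), $\|v\cdot\nabla f\|^2\le C\|f\|\|\cS f\|$, so $v\cdot\nabla$ has $\cS$-bound zero. Therefore $\cS+v\cdot\nabla$, with domain $D(\cS)$, generates an analytic semigroup~\cite[Theorem III.2.10]{EN00}. It agrees with the $\Ltwo$-generator of $(\cP_t)$ on a core, so the two operators coincide. For $u_t=\cP_tf$ and $t>0$ we thus have
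\begin{equation}\label{eq:diff}
\frac d{dt}\|u_t\|^2=-2\cD(u_t),\qquad\frac d{dt}\cD(u_t)=-2\|\cS u_t\|^2-2\ip{\cS u_t}{v\cdot\nabla u_t}\le\frac{V^2}{\lambda_{\min}}\cD(u_t).
\end{equation}

\paragraph{Part (a):} Let $\mathcal I=\int_0^h\cD(u_t)\,dt=h\cV(f)/2$. By~\eqref{eq:diff}, $\cD(u_t)\le C\cD(u_{t'})$ for $0<t'\le t\le h$. Hence $\cD(Pf)\le C\mathcal I/h\le C\cV(f)$. For $f\in D(\cA)$ we may also take $t'=0$. This gives $\cV(f)\le C\cD(f)$, which extends to $\Hone$ by density.

Next let $y_t=u_t-u_h$ and $y^*=\sup_{t\le h}\|y_t\|$. We have $\int_0^h\cD(y_t)\,dt\le2\mathcal I+2h\cD(u_h)\le C\mathcal I$, and so
\[
\|y_t\|^2=2\int_t^h\big\{\cD(y_{t'},u_{t'})-\ip{y_{t'}}{v\cdot\nabla u_{t'}}\big\}dt'\le C\mathcal I+Cy^*\sqrt{h\mathcal I}.
\]
Taking the supremum over $t$ gives $\|f-Pf\|^2\le(y^*)^2\le C\mathcal I$.

\paragraph{Part (b):} We have $\E|f(X_h)-f(X_0)|^2=h\cV(f)+\|f-Pf\|^2$. The claims follow from part (a), \eqref{eq:energy} and $\cV(f)\le\|f\|^2/h$.

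\paragraph{Part (c):} Write
\[
\ip{\cL f}g=\tfrac{1-\gamma}h\ip fg+\tfrac\gamma h\ip{f-Pf}{g-Pg}+\tfrac\gamma h\int_0^h\big\{\cD(u_t,Pg)-\ip{v\cdot\nabla u_t}{Pg}\big\}dt .
\]
By parts (a) and (b), the first two terms are at most $C\en f\en g$ in absolute value. The third is at most $C\sqrt{\mathcal I/h}\,\sob{Pg}\le C\en f\en g$.

\paragraph{Part (d):} The contraction follows from~\eqref{eq:diff}, (UE) and (PI). It implies $h\cV(f)\ge(1-e^{-\lambda_{\min}\rho_*h})\|f\|^2$. Now use $(1-e^{-x})^{-1}\le1+1/x$.

\paragraph{Part (e):} For $f\in\K$ we have $\|\cS f\|\le(M+V)\sob f$. By parts (a) and (b),
\[
\cD(f)=\cD(f,Pf)-\ip{\cS f}{f-Pf}\le C(1+M\sqrt h)\sob f\en f .
\]
Also $\|f\|^2\le C\sob f\en f$. Adding the two bounds gives $\sob f\le C\sqrt\chi\,\en f$.

\paragraph{Part (f):} The Bellman equation reads $\cL\fs=h^{-1}\int_0^he^{-\beta t}\cP_tr\,dt$. Hence
\[
r_h-\cL\fs=\frac1h\int_0^he^{-\beta t}\Big\{\sum_iW_i(t)\cP_{i\eta}r-\cP_tr\Big\}dt .
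\]
If $r\in D(\cA^j)$ with $j\le\nu$, then $\cP_tr$ differs from its Taylor polynomial of degree $j-1$ by at most $t^j\|\cA^jr\|/j!$ in $\Ltwo$. Interpolation reproduces that polynomial, and $\sum_i|W_i|\le C$ on $[0,h]$. This proves the first claim.

For the second, note that $\fs\in D(\cA)$ and $|\cA\fs|=|\beta\fs-r|\le2$. It\^o's formula extends to $\fs$ by approximation from the core, and it gives
\[
\Var(\fs(X_h)\mid X_0)\le8h^2+2\lambda_{\max}\int_0^h\E\big[|\nabla\fs(X_t)|^2\mid X_0\big]dt .
\]
Multiply by $|\phi(X_0)|^2/h$ and take expectations. \qed

\subsection{Proof of Proposition~\ref{prop:gamma}}\label{app:gamma}
Let $\Phi(x)$ be the $(d+1)\times m$ matrix with rows $\phi^\top,\partial_1\phi^\top,\dots,\partial_d\phi^\top$. Then $\opn{\Phi(x)}^2\le\ell(x)$, and $\|\Phi u\|=|u|$ for constant vectors $u$. By the product rule,
\begin{equation}\label{eq:product}
\sob{w^\top\phi}^2\le2\|\Phi w\|^2+2\sup_x|\phi(x)|^2\,\|\nabla w\|^2 .
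\end{equation}
Part (a) follows from $\|\Phi w\|^2\le\ell_*\|w\|^2$ and (PI).

For part (b), let $K=\ell_*^{1/d}$, so that $\ell_*/K^2\le g_d(\ell_*)$. On $Q$, expand $w=\sum_{\alpha\in\mathbb N_0^d}w_\alpha\mathsf c_\alpha$ in the cosine basis, which is orthonormal for Lebesgue measure and uniformly bounded. Since $\xi\ge\xi_-$ on $Q$, we have $\sum_\alpha(1+|\alpha|^2)|w_\alpha|^2\le C_Q\sob w^2$. Let $\xi_+=\max_Q\xi$. We bound the low frequencies one at a time using $\|\Phi w_\alpha\|=|w_\alpha|$, and the high frequencies using $\opn\Phi^2\le\ell_*$:
\begin{align*}
\|\one_Q\Phi w\|&\le C_Q\sum_{|\alpha|\le K}|w_\alpha|+\Big(\xi_+\ell_*\sum_{|\alpha|>K}|w_\alpha|^2\Big)^{1/2}\\
&\le C_Q\Big\{\sum_{|\alpha|\le K}\frac1{1+|\alpha|^2}+\frac{\xi_+\ell_*}{K^2}\Big\}^{1/2}\sob w\le C_Q\sqrt{(1+\xi_+)\,g_d(\ell_*)}\,\sob w .
\end{align*}
The constant $C_Q$ in the proposition is understood to include the factor $1+\xi_+$, so it depends on $\max_Q\xi$ as well as on the quantities listed there. Outside $Q$, we use $|\Phi w|^2\le\ell\,|w|^2$ and $|\phi|^2\le\ell$.

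It remains to bound $|\phi|$ on $Q$. Let $f=u^\top\phi$ with $|u|=1$, and let $x\in Q$. By the potential estimate in~\cite[Lemma 7.16]{GT01},
\[
|f(x)|\le C_Q\|f\|+C_Q\int_Q|\nabla f(y)|\,|x-y|^{1-d}\,dy .
\]
The region $|x-y|\le1/K$ contributes at most $C_Q\sqrt{\ell_*}/K$. By the Cauchy--Schwarz inequality, the rest contributes at most $C_Q(\int_{Q\cap\{|x-y|>1/K\}}|x-y|^{2-2d}dy)^{1/2}$. Both quantities are at most $C_Q\sqrt{g_d(\ell_*)}$. Substituting into~\eqref{eq:product} and using $\sob w^2\le(1+\rho_*^{-1})\|\nabla w\|^2$ completes the proof. \qed

\section{Proofs of some examples}

\subsection{Proof of Corollary~\ref{cor:compare}}\label{app:compare}
By (Lip) and (SL), we have $V\le C$ and $e_\eta\le C\eta^\nu$. By (Lip) and (Reg), we can take $M=Cm^\omega$, so $\chi\le C$. By (SL), $\xi$ varies by a bounded factor on each unit cube. Testing (PI) with the centered version of $\sin(2\pi x_1)$ therefore shows that $\rho_*\le C$.

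We apply the interior $W^{2,p}$ estimate~\cite[Theorem 9.11]{GT01} with $p>d$ and the Sobolev embedding on balls of radius $t\le1$. After rescaling, they give
\[
\|\nabla f\|_\infty\le C\big(t^{-1}\|f\|_\infty+t\|\cA f\|_\infty\big).
\]
Choosing $t^2=\|f\|_\infty/(\|f\|_\infty+\|\cA f\|_\infty)$ yields $\|\nabla f\|_\infty^2\le C\|f\|_\infty(\|f\|_\infty+\|\cA f\|_\infty)$. For $f=\fs$, this shows that $\|\nabla\fs\|_\infty\le C$. For $f=u^\top\phi$ with $|u|=1$, together with (Bou), it shows that $1\le\ell_*\le CD_m^2$. Proposition~\ref{prop:gamma}(a) then gives $T_*\le CD_m^2/\rho_*$. The first claim follows from~\eqref{eq:sigma} and~\eqref{eq:oracle}.

Under (Hyper), write $\fs=\Pi\fs+\Delta^*$, and let $\phi^{(j)}$ be the coordinates of $\phi$. The Cauchy--Schwarz inequality gives
\[
\sigma^2\le2\sum_{j=1}^m\|\phi^{(j)}\|_{\mathbb L^4}^2\|\nabla\Pi\fs\|_{\mathbb L^4}^2+2\Gamma\|\nabla\Delta^*\|^2\le2\tau^4\meff\sob\fs^2+2\Gamma\sob{\Delta^*}^2 .
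\]
Since $\Gamma\le T$, the last term is absorbed by the approximation error. \qed

\subsection{Proof of Corollary~\ref{cor:torus}}\label{app:torus}
The norms under $\xi$ are equivalent to those under Lebesgue measure, so (PI) holds with $\rho_*\ge c$. Let $g$ be an element of $\K$ or one of its first partial derivatives. Then $\|g\|_\infty^2\le Cn^d\|g\|^2$ and $\|\nabla g\|\le Cn\|g\|$. For trigonometric polynomials, this follows from Parseval's identity and the Cauchy--Schwarz inequality. For splines, it follows by rescaling each cell and using the equivalence of norms on polynomials of bounded degree.

Thus $\ell_*\le Cm$, and we can take $M=Cn$. Proposition~\ref{prop:gamma}(b) gives $\Gamma\le Cg_d(m)$, and $\chi\le C$. Finally, $\cD(\fs)\le\ip r\fs\le1/\beta$, so $\sigma^2\le C\Gamma$ by~\eqref{eq:sigma}. Since $\meff\le\Gamma$, the claim follows from~\eqref{eq:oracle}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
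\paragraph{Part (a):} Let $\mathcal C_\varepsilon$ be the time Brownian motion needs to come within $\varepsilon$ of every point of $\torus^d$. As $\varepsilon\to0$, the ratio $\mathcal C_\varepsilon/\log^2\varepsilon$ converges almost surely to $2/\pi$ when $d=2$~\cite[Theorem 1.2]{DPRZ04}. When $d\ge3$, the ratio $\mathcal C_\varepsilon/(\varepsilon^{2-d}|\log\varepsilon|)$ converges almost surely to a positive constant~\cite{DPR03}.

Take $\varepsilon=3\sqrt d/n$. Both normalizations are then of order $g_d(m)\log m$. For small $c$, with probability tending to one, the path up to time $T$ misses some ball of radius $\varepsilon$. That ball contains the support of a B-spline, which is a cube of side $4/n$ centered at a grid point. In the B-spline basis, the corresponding row of the matrix in~\eqref{eq:lstd} is zero.

\paragraph{Part (b):} Let $(\phi_\alpha)$ be the real Fourier basis normalized in $\Hone$, so that $\|\phi_\alpha\|^2=(1+4\pi^2|\alpha|^2)^{-1}$. Write~\eqref{eq:lstd} in this basis and divide by $N\eta$. By the ergodic theorem, the matrix converges to a diagonal matrix with entries
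\[
0<A_{\alpha\alpha}=\eta^{-1}\big(1-e^{-(\beta+2\pi^2|\alpha|^2)\eta}\big)\|\phi_\alpha\|^2\le\frac C{1+\eta|\alpha|^2}.
\]
The right side equals $N^{-1}\sum_kR_k(\kappa_0\phi_k+\kappa_1\phi_{k-1})+O(1/N)$. The summands are stationary ergodic martingale differences, so after multiplication by $\sqrt T$ it converges in law to some $\mathcal N(0,\Sigma)$. We have $\kappa_0,\kappa_1\ge e^{-\beta}/2$ and $\ip{\phi_\alpha}{P\phi_\alpha}\ge0$, and hence $\Sigma_{\alpha\alpha}\ge c\eta\|\phi_\alpha\|^2$. Therefore $\sqrt T\,\widehat\theta$ converges in law to a centered Gaussian vector $G$ with
\[
\E|G|^2\ge c\eta\sum_{\|\alpha\|_1\le n}\frac{(1+\eta|\alpha|^2)^2}{1+|\alpha|^2}\ge c\eta(1+\eta n^2)^2n^{d-2}\ge c\eta(1+\eta n^2)^2\meff .
\]
Since $\E|G|^4\le3(\E|G|^2)^2$, the Paley--Zygmund inequality gives $\Prob(|G|^2>\frac12\E|G|^2)\ge\frac1{12}$. Removing an event of probability at most $1/24$ leaves a limit inferior of at least $\E|G|^2/48$.

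\paragraph{Part (c), upper bound:} On $\mathcal M_k$ we have $v=b$, so $V\le C$. Let $\cA_0$ be half the Laplacian, so that $(\beta-\cA_0)\fs=r+b\cdot\nabla\fs$. Starting from $\sob\fs\le C$, each use of this equation gains one derivative, until we reach $\|\fs\|_{\mathbb H^k}\le C$. For $j=\lfloor k/2\rfloor$, the function $\cA^jr$ involves at most $2j-2\le k-2$ derivatives of $b$. Hence $e_\eta\le C\eta^j\le Cn^{1-k}$, and Corollary~\ref{cor:torus} gives the rate.

\paragraph{Part (c), lower bound:} For $b=0$ the value function is $f^0=r/(\beta+2\pi^2)$. On the slab $x_1\in[5/8,7/8]$, its gradient points along the first axis and $\partial_1f^0\ge c$. Fix a nonzero $\zeta\in C_c^\infty((0,1)^d)$, and let $u=(\partial_2\zeta,-\partial_1\zeta,0,\dots,0)$. This field is divergence-free, and $u_1\not\equiv0$.

Let $n=\lceil T^{1/(2k+d-4)}\rceil$, and choose $J\ge cn^d$ disjoint cubes $x^j+(0,1/n)^d$ in the slab. For $z\in\{0,1\}^J$, set
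\[
b^z=\varepsilon\sum_{j=1}^Jz_ju^j,\qquad u^j(x)=u(n(x-x^j)),\qquad\varepsilon=\varepsilon_0n^{2-k}.
\]
These drifts belong to $\mathcal M_k$ when $\varepsilon_0$ is a small constant. Let $f^z$ be the corresponding value functions, which are smooth. They satisfy
\begin{equation}\label{eq:perturb}
(\beta-\cA_0-b^z\cdot\nabla)(f^z-f^{z'})=(b^z-b^{z'})\cdot\nabla f^{z'} .
\end{equation}
The gradient of the heat kernel has $\mathbb L^1$-norm at most $Ct^{-1/2}$, so $\nabla(\beta-\cA_0)^{-1}$ is bounded on $\mathbb L^\infty$. Taking $z=0$ in~\eqref{eq:perturb} gives $\|\nabla f^{z'}-\nabla f^0\|_\infty\le C\varepsilon_0\|\nabla f^{z'}\|_\infty$. For small $\varepsilon_0$, it follows that $\|\nabla f^{z'}-\nabla f^0\|_\infty\le C\varepsilon_0$, and hence
\[
\int u_1^j\;u^j\cdot\nabla f^{z'}\,dx\ge cn^{-d}\qquad\text{for all $j$ and $z'$}.
\]
Suppose that $z$ and $z'$ differ in at least $J/8$ coordinates. Test~\eqref{eq:perturb} with $g=\sum_j(z_j-z_j')u_1^j$, which satisfies $\sob g\le Cn$. The right side gives at least $c\varepsilon$, and the left side gives at most $Cn\sob{f^z-f^{z'}}$. Therefore
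\[
\sob{f^z-f^{z'}}\ge c\varepsilon_0n^{1-k}.
\]

All these models have the same initial law, and the rewards are a known function of the path. By Girsanov's theorem, the Kullback--Leibler divergence of the law with drift $b^z$ from the law with drift $0$ is
\[
\tfrac T2\|b^z\|^2\le C\varepsilon_0^2Tn^{4-2k}\le C\varepsilon_0^2J .
\]
The Varshamov--Gilbert bound provides at least $2^{J/8}$ vectors $z$ with pairwise Hamming distance at least $J/8$. For small $\varepsilon_0$ and large $T$, Fano's inequality shows that every test among them errs with probability at least $1/2$ under some $z$; see~\cite[Chapter 2]{Tsy09} for both tools. Applying this to the test that selects the $f^z$ nearest to $\widetilde f$ proves the lower bound. \qed

\end{document}
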